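\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spatial Extremes with Unknown Margins:\\ Minimax Rates and the Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold methods for spatial extremes rely on a large number of stations to make up for short records. With known margins this works without limit, since the threshold can be raised as stations are added. In practice each station has its own unknown distribution, and it is then unclear how much a large network reveals about extremal dependence and where the threshold should be placed.

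We answer both questions under a second-order condition. For $n$ pairs of stations, $T$ days and $k$ exceedances per station, we find the minimax risk for the extremal concurrence probability up to constants, for all $n$, $T$ and $k$. The longest return period at which dependence can be resolved is of order $T\min(T,\log n)$, against $nT$ with known margins. It exceeds the length of the record and is reached by an explicit rank statistic. The optimal threshold is not monotone in the size of the network: it rises to the record maximum and then comes down again. For stationary fields with exact Smith or Brown--Resnick tails, a similar limit holds with $\exp\{c(\log\log n)^2\}$ in place of $\log n$.
\end{abstract}

\section{Introduction}

The risk posed by heavy rainfall or high temperature depends on whether extreme values occur at several places together. Records rarely cover more than a few decades, while the number of stations or grid cells can be very large. It is therefore common to pool over space in order to learn about events that are rare in time.

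The usual models are max-stable processes \cite{haan,smith,schlather,ksh}, fitted by the pairwise likelihood of \cite{padoan} or by its threshold versions \cite{js,hd}. Jeon and Smith \cite{js} studied the threshold version when the spatial domain and the threshold grow and the temporal domain is fixed, with a second-order condition to describe the bias. They took the margins as known, and left open both the case of unknown margins and the choice of an optimal threshold.

Known margins put all observations on one scale, so that the rarest events in the whole network can be picked out. If every station has its own unknown margin, we face an incidental parameter problem \cite{ns}, and only the ranks within stations are available. For one pair of stations, the best rate for estimating tail dependence was found in \cite{dh}. Rank-based estimators for a fixed network are developed in \cite{ekks,lev}. The results of \cite{elv,bcev} allow the dimension to grow and control the errors of many pairs simultaneously, but their bounds do not improve when stations are added. To our knowledge, the gain that pooling can bring has not been determined.

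In this paper we determine it. Suppose that the relative error of the limit model at return period $t$ is at most $t^{-\rho}$, up to a constant. With $n$ pairs and $T$ days, the minimax root mean squared error is of order
\[
\begin{cases}
(nT)^{-\rho/(2\rho+1)} & \text{if } n\le T^{2\rho},\\
\{T\log(e+n/T^{2\rho})\}^{-\rho} & \text{if } T^{2\rho}\le n\le e^T,\\
T^{-2\rho} & \text{if } n\ge e^T.
\end{cases}
\]
Thus unknown margins do not affect the classical rate until the optimal threshold reaches the largest observation at each station. The error then continues to fall, as if the threshold had been placed above all the data. To obtain this gain it is necessary to use \emph{more} exceedances per station.

The methods owe much to work on unseen species, where signed weights extrapolate by a logarithmic factor \cite{gt,osw}, and on populations of binomial parameters \cite{tkv,vkvk,lk}. Our lower bounds start from the duality between polynomial approximation and moment matching \cite{lns,wy}. Two further constructions are needed here, because the law of the ranks is nonlinear in the copula and because every pair must have the prescribed tail.

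Section \ref{sec:model} reviews the models and the dependence measure. Section \ref{sec:thr} introduces the estimator and bounds its bias and variance. Section \ref{sec:main} gives the minimax rate, the optimal threshold and the results for parametric models and stationary fields. The longer proofs are in the Appendix.

\section{Modeling of spatial extremes}\label{sec:model}

\subsection{Max-stable process and tail copula}

A max-stable process with unit Fr\'echet margins can be written as $Z(s)=\max_i\zeta_iW_i(s)$. Here the $\zeta_i$ form a Poisson process with intensity $\zeta^{-2}d\zeta$, and the $W_i$ are independent copies of a process $W\ge0$ with mean one \cite{haan}. We call the functions $\psi_i=1/(\zeta_iW_i)$ \emph{storms}, so that $1/Z=\min_i\psi_i$. The expected number of storms with $\psi(s)\le x$ is $x$. The expected number with $\psi(s)\le x$ and $\psi(s')\le y$ is the \emph{tail copula}
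\[
R(x,y)=\E\min\{xW(s),\,yW(s')\}.
\]
It is continuous and homogeneous of order one, and $0\le R(x,y)\le x\wedge y$. We also write $R$ for the measure on $(0,\infty)^2$ with this distribution function, and put $\ell_R(x,y)=x+y-R(x,y)$. The extremal coefficient of the pair is $2-\chi(s,s')$, where $\chi(s,s')=R(1,1)$.

\subsection{Dependence of spatial extremes: Concurrence probability}

We measure dependence by
\begin{equation}\label{e:tau}
\tau(R)=R\{(x,y):\ell_R(x,y)\le1\}=\E\big[1/\ell_R\{1/W(s),1/W(s')\}\big].
\end{equation}
This is the \emph{extremal concurrence probability} of Dombry, Ribatet and Stoev \cite{drs}, the probability that one storm produces the maximum at both stations. They show that it equals Kendall's tau of $(Z(s),Z(s'))$. In the Smith, Schlather and Brown--Resnick models the bivariate distributions form a one-parameter family ordered by concordance, so $\tau$ determines the bivariate distribution.

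\section{Modeling for exceedances over threshold}\label{sec:thr}

Let $\{X_t(s):s\in\mathcal S\}$, $t=1,\dots,T$, be i.i.d.\ daily observations on a finite set of stations. The marginal distribution functions $F_s$ are continuous and otherwise arbitrary. Put $U_t(s)=1-F_s(X_t(s))$, so that extremes correspond to small values of $U$. Let $\mathcal E$ be a set of $n$ pairs of stations. For $e=(s,s')\in\mathcal E$ we write $(U_t^e,V_t^e)=(U_t(s),U_t(s'))$ and denote its distribution function by $C_e$.

We specify the threshold by the number $k\le T$ of exceedances per station. An \emph{estimator of depth $k$} is any measurable function of the $k$ largest values at each station and their dates. Depth $T$ means all the data. The \emph{list} of a station is the sequence of these $k$ dates, in decreasing order of the observed value.

\medskip
\noindent\textit{Threshold methodology.} For a pair $e$ and a day $t$, count the days that are more extreme at one station at least:
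\[
N_t^e=\#\{t'\ne t:\ U^e_{t'}<U^e_t\ \text{ or }\ V^e_{t'}<V^e_t\}.
\]
Given real weights $h(0),h(1),\dots$ with $\sum_jh(j)=1$ and $h(j)=0$ for $j\ge m$, define
\begin{equation}\label{e:est}
\widehat\tau_e=\sum_{t=1}^Th(N_t^e).
\end{equation}
This is a function of the two lists of length $m$. Indeed, these lists determine $N_t^e$ if day $t$ is on both, and otherwise $N_t^e\ge m$. The counts $N^e_t$ are equivalent to the pseudo-observations of \cite{gr}. For $m=1$, $\widehat\tau_e$ is the indicator that the two records fall on the same day, as in \cite{drs}.

Write $B_{T,j}(x)=\binom Tjx^j(1-x)^{T-j}$ and $S^e=U^e+V^e-C_e(U^e,V^e)$. Given day $t$, the count $N_t^e$ is binomial with parameters $T-1$ and $S_t^e$. Hence
\begin{equation}\label{e:p}
\E\widehat\tau_e=\E\,p(S^e),\qquad p(x)=T\sum_jh(j)B_{T-1,j}(x),\qquad\int_0^1p(x)\,dx=1 .
\end{equation}
This identity is exact, so replacing the margins by ranks adds no further bias. It also shows that the effective threshold is set by the width of the kernel $p$, which can be much smaller than $1/T$ if $h$ changes sign.

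\subsection{Second-order condition}

We use a uniform bound of the type implied by the second-order condition of \cite{js}, with rate function $A(t)=(b/t)^\rho$.

\begin{condition}[A1]
There are $\rho>0$, $b\ge1$ and tail copulas $R_e$ such that
\[
|C_e(u,v)-R_e(u,v)|\le z(bz)^\rho,\qquad z=u\vee v,
\]
for all $u,v\in[0,1]$ and $e\in\mathcal E$.
\end{condition}

The inequality is automatic for $z\ge1/b$. So $b$ is the return period, in days, beyond which the limit model begins to apply. We write $\tau_e=\tau(R_e)$. No assumption is made on densities.

\begin{proposition}\label{p:bias}
If (A1) holds and $m\le T-2$, then
\[
|\E\widehat\tau_e-\tau_e|\le2b^\rho\int_0^1|p''(x)|\,x^{2+\rho}\,dx .
\]
\end{proposition}

\begin{proof}
Drop the index $e$, fix $x\in(0,1]$ and put $\varphi=(x-\ell_R)_+$. The function $-\ell_R$ is supermodular and nonincreasing in both arguments. A convex nondecreasing function of it is again supermodular. Moreover $\varphi$ is continuous, $\varphi(0,0)=x$, and $\varphi(u,v)=0$ when $u\vee v\ge x$. Therefore $\varphi(u,v)=\nu\{(u,\infty)\times(v,\infty)\}$ for a positive measure $\nu$ of mass $x$ on $(0,x]^2$. By Fubini's theorem,
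\[
\Big|\int\varphi\,dC-\int\varphi\,dR\Big|=\Big|\int\{C(u,v)-R(u,v)\}\,\nu(du,dv)\Big|\le x^2(bx)^\rho .
\]
Next, $(x-S)_+$ and $\varphi(U,V)$ both vanish unless $U\vee V\le x$. That event has probability at most $x$, and on it they differ by at most $x(bx)^\rho$. Finally, homogeneity gives $\int\varphi\,dR=\int_0^xR\{\ell_R\le y\}\,dy=\tau x^2/2$. Thus
\[
|\E(x-S)_+-\tau x^2/2|\le2b^\rho x^{2+\rho}.
\]
Since $m\le T-2$, we have $p(1)=p'(1)=0$. It follows that $p(S)=\int_0^1p''(x)(x-S)_+\,dx$ and $\int_0^1p''(x)x^2dx/2=1$. Now use (\ref{e:p}).
\end{proof}

\subsection{Spatial structure and sampling design}

The stations may be irregularly placed and the pairs may overlap. A random design is treated conditionally on the locations. We assume that the exceedances of a single day have short-range dependence.

\begin{condition}[A2]
There is $\lambda\ge8$ such that, for all $x\in(0,1]$ and bounded measurable $f_e$,
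\[
\var\sum_{e\in\mathcal E}f_e(U^e\wedge x,V^e\wedge x)\le\lambda x\sum_{e\in\mathcal E}\|f_e\|_\infty^2 .
\]
\end{condition}

Each summand is constant outside an event of probability at most $2x$, so its variance is at most $8x\|f_e\|^2_\infty$. Hence independent pairs satisfy (A2) with $\lambda=8$. From now on, $\lesssim$ and $\asymp$ hide constants that depend only on $\rho$ and $\lambda$.

\begin{example}\label{ex}
Let the daily field be max-stable, as in the working model of \cite{js}. Then $C(u,v)=u+v-1+\exp\{-\ell_R(\tilde u,\tilde v)\}$, where $\tilde u=-\log(1-u)$. For $z\le1/2$ we have $0\le\ell_R(\tilde u,\tilde v)-\ell_R(u,v)\le2z^2$ and $\ell_R(u,v)\le2z$, so $|C-R|\le2z^2$. Thus (A1) holds with $\rho=1$ and $b=2$.

For the summands in (A2),
\begin{equation}\label{e:cov}
|\cov(f_e,f_{e'})|\le c_0\,x\,\|f_e\|_\infty\|f_{e'}\|_\infty\,\chi_{ee'},\qquad\chi_{ee'}=\sum_{s\in e}\sum_{s'\in e'}\chi(s,s'),
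\end{equation}
with an absolute constant $c_0$. For overlapping pairs this follows from the variance bound, as $\chi(s,s)=1$. For disjoint pairs and $x\le1/2$, the expected number of storms that fall below $\tilde x\le2x$ somewhere on each pair is at most $2x\chi_{ee'}$. Replacing these storms by an independent copy in $f_{e'}$ makes the two variables independent, which gives (\ref{e:cov}). For $x>1/2$, use that the $\beta$-mixing coefficient of the two pairs is at most $4\chi_{ee'}$ \cite[Corollary 2.2]{de}. So (A2) holds when $\max_e\sum_{e'}\chi_{ee'}$ is bounded. This covers the Smith model and the Brown--Resnick model with power variogram, if the stations are a minimum distance apart and each belongs to a bounded number of pairs.
\end{example}

\begin{proposition}\label{p:var}
Assume (A2) and put $\Delta=\max_j|h(j+1)-h(j)|$. If $|w_e|\le1$ for all $e$, then
\[
\var\sum_ew_e\widehat\tau_e\lesssim n\,m^3\Delta^2 .
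\]
\end{proposition}

\begin{proof}
Fix a day $t$ and let $\widehat\tau_e^{\,-}$ be the statistic (\ref{e:est}) computed without it. Let $g_e(u,v)$ be the value of $\widehat\tau_e-\widehat\tau_e^{\,-}$ when $(U_t^e,V_t^e)=(u,v)$. Inserting day $t$ raises every other count by at most one, at most $m$ of those counts are below $m$, and $|h|\le m\Delta$. Hence $|g_e|\le M:=2m\Delta$.

Put $x_j=\min(1,2^{j+2}m/T)$ for $j=0,1,\dots$, stopping when $x_j=1$. Write $g_e=\sum_jg_{ej}$, where $g_{e0}(u,v)=g_e(u\wedge x_0,v\wedge x_0)$ and
\[
g_{ej}(u,v)=g_e(u\wedge x_j,v\wedge x_j)-g_e(u\wedge x_{j-1},v\wedge x_{j-1}),\qquad j\ge1 .
\]
Suppose that at each of the two stations at least $m$ other days lie below $x_{j-1}$. Then truncation at $x_{j-1}$ changes neither list of length $m$, and $g_{ej}\equiv0$. The number of such days at one station is binomial with mean at least $2^jm$. By the Chernoff bound, $\E\|g_{ej}\|_\infty^2\le8M^2\exp(-2^{j-3})$, and this also holds for $j=0$.

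Let $f_{ej}$ be $g_{ej}$ integrated over the days after $t$. The $t$-th increment of the Doob martingale of $\sum_ew_e\widehat\tau_e$ is $\sum_j\sum_ew_ef_{ej}(U_t^e,V_t^e)$, centered conditionally on the earlier days. Apply (A2) conditionally for each $j$, and then Minkowski's inequality. The $L^2$ norm of the increment is at most
\[
\sum_j\{8\lambda x_jnM^2\exp(-2^{j-3})\}^{1/2}\lesssim M(nm/T)^{1/2}.
\]
Summing the squares over $t$ completes the proof.
\end{proof}

\section{Minimax properties of spatial dependence estimates}\label{sec:main}

\subsection{The minimax rate}

We use two families of weights. The first averages over $m$ ranks. The second extrapolates to the return period $JT$. The proof is in Appendix A.

\begin{lemma}\label{l:weights}
\begin{itemize}
\item[(i)] For $1\le m\le T-2$, the weights $h(j)=2(m-j)_+/\{m(m+1)\}$ satisfy $\int_0^1|p''|x^{2+\rho}dx\lesssim(m/T)^\rho$.
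\item[(ii)] Let $q=\lceil\rho\rceil+4$, let $J\ge1$ be an integer with $20qJ\le T$, and put $T'=T-1-2qJ$. The probability density on $[0,1]$ given by
\begin{equation}\label{e:kernel}
p(x)\propto(1-x)^{T'}\prod_{j=1}^J\Big(1-\frac{JT'x}{10qj^2}\Big)^{2q}
\end{equation}
has the form (\ref{e:p}) with $m=2qJ+1$ and $\max|h|\lesssim Je^{3qJ}$. It satisfies $\int_0^1|p''|x^{2+\rho}dx\lesssim(JT)^{-\rho}$.
\end{itemize}
\end{lemma}

The target is $\bar\tau=n^{-1}\sum_e\tau_e$. If the pairs share a tail copula, for instance because they have the same lag, this is their common concurrence probability. Define
\[
\Lambda=n(b/T)^{2\rho},\qquad L=\log(e+\Lambda),
\]
\begin{equation}\label{e:rate}
r_k=\frac1{\sqrt{nk}}+\Big(\frac b{nT}\Big)^{\rho/(2\rho+1)}+\Big(\frac b{T\min(k,L)}\Big)^\rho .
\end{equation}

\begin{theorem}[Minimax rate]\label{t:main}
Let $n\ge1$, $T\ge4$ and $1\le k\le T$.
\begin{itemize}
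\item[(i)] There are weights $h$ with $m\le k$ such that, for every set $\mathcal E$ of $n$ pairs, every distribution satisfying (A1) and (A2), and all $|w_e|\le1$,
\[
\E\Big\{\frac1n\sum_ew_e(\widehat\tau_e-\tau_e)\Big\}^2\lesssim r_k^2 .
\]
\item[(ii)] If the pairs are disjoint and $b\ge4$, then
\[
\inf_{\widehat\tau}\ \sup\ \{\E(\widehat\tau-\bar\tau)^2\}^{1/2}\asymp\min(1,r_k).
\]
The infimum is over all estimators of depth $k$, and the supremum is over all distributions satisfying (A1) and (A2). The same order holds if the pairs are required to be independent and to share one tail copula.
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions \ref{p:bias} and \ref{p:var}, the root mean squared error in (i) is at most a constant times
\begin{equation}\label{e:two}
(bm/T)^\rho+(nm)^{-1/2}\qquad\text{or}\qquad\{b/(JT)\}^\rho+e^{4qJ}n^{-1/2}
\end{equation}
for the two families in Lemma \ref{l:weights}.

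Suppose that $\Lambda\le1$ and put $m_*=\Lambda^{-1/(2\rho+1)}\ge1$. Then
\begin{equation}\label{e:bal}
(bm_*/T)^\rho=(nm_*)^{-1/2}=\{b/(nT)\}^{\rho/(2\rho+1)},
\end{equation}
so the first family with $m=\min(\lceil k/2\rceil,\lfloor m_*\rfloor)$ gives the claim.

Suppose that $\Lambda>1$. Then $n^{-1/2}=(b/T)^\rho\Lambda^{-1/2}\le2(b/T)^\rho e^{-L/2}$. Put $J=\lfloor\min(k,L)/(20q)\rfloor$. If $J=0$, then $\min(k,L)\lesssim1$, and we use the first family with $m=1$. If $J\ge1$, we use the second family, for which $m\le k$ and
\[
e^{4qJ}n^{-1/2}\le2(b/T)^\rho e^{-3L/10}\lesssim\{b/(TL)\}^\rho .
\]
This proves (i). Taking $w_e=1$ and projecting the average onto $[0,1]$ gives the upper bound in (ii). The lower bound is proved in Appendix B.
\end{proof}

The middle term of (\ref{e:rate}) is the classical rate \cite{dh} for a sample of size $nT$. With known margins it is attained for $\chi$ by counting joint exceedances of a level $x$, since (A1) and (A2) bound the bias by $(bx)^\rho$ and the variance by $\lambda/(nTx)$. The last term is the price of unknown margins. Our least favorable distributions have $\chi=\tau$, so the lower bound holds for the extremal coefficient too.

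\subsection{Optimal threshold and dependence parameters}

\begin{corollary}[Optimal threshold]\label{c:thr}
Let $k_*=\Lambda^{-1/(2\rho+1)}$ if $\Lambda\le1$, and $k_*=\min(L,T)$ if $\Lambda>1$. Then $1\le k_*\le T$ and
\[
r_k\asymp\begin{cases}
\{b/(nT)\}^{\rho/(2\rho+1)}\max(1,k_*/k)^{1/2}&\text{if }\Lambda\le1,\\
\{b/(Tk_*)\}^{\rho}\max(1,k_*/k)^{\rho}&\text{if }\Lambda>1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\Lambda\le1$ use (\ref{e:bal}), noting that the last term of $r_k$ is at most $(b/T)^\rho$. For $\Lambda>1$ the first two terms are at most $(b/T)^\rho\Lambda^{-\rho/(2\rho+1)}\lesssim\{b/(TL)\}^\rho$.
\end{proof}

Thus, whenever $r_T\to0$, a number of exceedances per station of at least the order of $k_*$ is necessary and sufficient for the best rate. As $n$ grows, $k_*$ decreases until it is of order one at $n\asymp(T/b)^{2\rho}$. It then increases logarithmically until it reaches $T$. In the second regime the usual tradeoff is reversed: in (\ref{e:two}), a lower threshold reduces the bias and increases the variance bound.

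The upper bound carries over to the parameters of a spatial model, with pairs at arbitrary lags.

\begin{corollary}[Dependence parameters]\label{c:par}
In Theorem \ref{t:main}(i), suppose that $\tau_e=\tau_e(\theta)$ for some $\theta$ in a compact box $\Theta\subset\mathbb R^{d_0}$ with nonempty interior. Suppose that the derivatives of $\tau_e(\cdot)$ up to order $d_0+1$ are continuous and bounded by $c_1$, and that
\[
n^{-1}\sum_e\{\tau_e(\vartheta)-\tau_e(\theta)\}^2\ge|\vartheta-\theta|^2/c_1,\qquad\vartheta\in\Theta .
\]
Then any measurable minimizer $\widehat\theta$ of $\sum_e\{\widehat\tau_e-\tau_e(\vartheta)\}^2$ over $\Theta$ satisfies $\E|\widehat\theta-\theta|^2\le c\,r_k^2$, where $c$ depends only on $\rho,\lambda,c_1$ and $\Theta$.
\end{corollary}

\begin{proof}
Put $\Xi(\vartheta)=n^{-1}\sum_e(\widehat\tau_e-\tau_e)\nabla\tau_e(\vartheta)$. Comparing the criterion at $\widehat\theta$ and at $\theta$ gives $|\widehat\theta-\theta|\le2c_1\sup_\Theta|\Xi|$. On a box, the supremum of a function is bounded by a constant times the sum of the $L^1$ norms of its derivatives of orders $0$ to $d_0$. Apply Theorem \ref{t:main}(i) to each such derivative of $\Xi$ at each point, and use Minkowski's inequality.
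\end{proof}

\subsection{The reach of the threshold approach}

We now ask how late the limit model may set in and still be recognized. With known margins, $b=o(nT)$ is enough. The next theorem shows that, with unknown margins, the boundary is $T\min\{T,\log(en)\}$ even if only two tail copulas are possible. By Example \ref{ex} it applies, with $\rho=1$, to two members of any bivariate max-stable family. The \emph{error} of a test is the sum of its largest error probabilities under the two hypotheses, with unrestricted margins.

\begin{theorem}[Any two models]\label{t:two}
Let $C_+$ and $C_-$ be copulas satisfying (A1) with constants $\rho,b_0$ and tail copulas $R_+$ and $R_-$, where $\tau(R_+)\ne\tau(R_-)$. For $n$ independent disjoint pairs, let $H_\pm$ be the hypothesis that (A1) holds with constants $\rho,b$ and $R_e=R_\pm$ for all $e$. Put $t_*=T\min\{T,\log(en)\}$.
\begin{itemize}
\item[(i)] If $b/t_*\to0$, there are tests whose error tends to zero.
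\item[(ii)] There is an absolute constant $c_2$ such that, if $b\ge c_2b_0t_*$, every test based on all the data has error at least $1-1/(4n)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) it suffices to show that $r_T\to0$. The assumption gives $T\to\infty$, $b/(nT)\to0$ and $b/T^2\to0$. Where $b/T>n^{-1/(4\rho)}$ we have $L\gtrsim\log(en)$, and along the remaining terms of the sequence $b/T\to0$. So $b/(TL)\to0$ as well. Part (ii) is proved in Appendix B.
\end{proof}

In these lower bounds the pairs are disjoint, and their copulas may differ away from the tail. One might hope to do much better with a stationary field, a connected network and a model for all joint tails. The last theorem rules this out, up to a factor smaller than any power of the number of stations.

\begin{theorem}[Stationary fields]\label{t:stat}
Let $Z_+$ and $Z_-$ be stationary max-stable fields on $\mathbb R^d$ with unit Fr\'echet margins. Suppose that $\chi_\pm(s,s')\le a_1\exp(-a_2|s-s'|^{a_3})$ for positive constants $a_1,a_2,a_3$. Let $\mathcal S$ consist of $D$ stations, with at most $a_4\log D$ in any unit ball. There is a constant $c_3$, depending only on $d$ and $a_1,\dots,a_4$, with the following property. For all large $D$, all $T\ge1$ and
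\[
u=T\exp\{c_3(\log\log D)^2\},
\]
there are stationary daily fields $X_+$ and $X_-$ with unit Fr\'echet margins such that
\begin{itemize}
\item[(i)] the fields $X_\pm\vee u$ and $Z_\pm\vee u$ have the same finite-dimensional distributions;
\item[(ii)] $X_\pm$ satisfies (A1) with $\rho=1$ and $b=2u$, and (\ref{e:cov}) with $\chi=\chi_+\vee\chi_-$;
\item[(iii)] the laws of the ranks of $T$ days at all stations under $X_+$ and $X_-$ differ by at most $2/D$ in total variation.
\end{itemize}
With unknown margins, every test between the two dependence structures therefore has error at least $1-2/D$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

The theorem applies to any two Smith fields or Brown--Resnick fields with power variograms. Its design condition holds with probability tending to one under the increasing domain stochastic design of \cite{lahiri,js}. By (i), the threshold model is exactly correct above $u$, and the expected number of observations above $u$ is $D^{1-o(1)}$. Nevertheless the two models cannot be told apart.

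\section{Discussion}

When the margins are specific to each station, space can be traded for time only to a limited extent. For fixed $b$ the classical rate persists up to $n\asymp T^{2\rho}$. Further stations extend the accessible return period logarithmically, up to order $T^2$. In particular, if $T$ is fixed and the domain grows, as in \cite{js}, no estimator is uniformly consistent under (A1) and (A2).

Several questions remain. For stationary fields there is a gap between Theorems \ref{t:main}(i) and \ref{t:stat}. Most of the loss in the proof of the latter comes from the known bounds on reconstructing a word from its subsequences. Our weights depend on $\rho$ and $b$, and we have not optimized constants or studied a data-driven choice. Finally, the lower bounds concern unrestricted margins. They show that any substantially longer reach must come from additional assumptions, such as a model that links the margins across space.

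\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{l:weights}}

(i) Differentiating (\ref{e:p}) twice gives
\[
p''=T(T-1)(T-2)\sum_j\{h(j+2)-2h(j+1)+h(j)\}B_{T-3,j}.
\]
Only $j=m-1$ contributes. So $p''$ is $2T(T-1)/\{m(m+1)\}$ times the Beta$(m,T-1-m)$ density, whose moment of order $2+\rho$ is $\lesssim(m/T)^{2+\rho}$.

(ii) Put $G(y)=\prod_{j\le J}(1-y/j^2)$. For complex $y$ within distance one of $[0,\infty)$ we claim that
\begin{equation}\label{e:G}
|G(y)|\lesssim(1+|y|)^{-1/2}e^{5|y|/J}.
\end{equation}
The infinite product equals $\sin(\pi\sqrt y)/(\pi\sqrt y)$. Its modulus is $\lesssim(1+|y|)^{-1/2}$, because $|\operatorname{Im}\sqrt y|\le1$. If $|y|\le J^2/2$, then $\prod_{j>J}|1-y/j^2|\ge e^{-2|y|/J}$, which gives (\ref{e:G}). If $|y|>J^2/2$, use instead
\[
|G(y)|\le G(-|y|)\le\frac{\sinh(\pi\sqrt{|y|})}{\pi\sqrt{|y|}},\qquad\pi\sqrt{|y|}\le\frac{5|y|}J .
\]

We have $T'\ge T/2$, so $\eps=10q/(JT')$ satisfies $\eps\le1$ and $\eps\asymp1/(JT)$. Put $\kappa(y)=G(y)^{2q}(1-\eps y)^{T'}$. If $y_0\in[0,1/\eps]$ and $|y-y_0|\le1$, then
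\[
|1-\eps y|^{T'}\le(1-\eps y_0+\eps)^{T'}\le e^{-10q(y_0-1)/J}.
\]
With (\ref{e:G}) this gives $|\kappa(y)|\lesssim(1+y_0)^{-q}$. By Cauchy's estimates the same bound holds for $\kappa'(y_0)$ and $\kappa''(y_0)$. Since $\kappa(0)=1$ and $\kappa\ge0$ on $[0,1/\eps]$, it follows that $I=\int_0^{1/\eps}\kappa\gtrsim1$. The density (\ref{e:kernel}) is $p(x)=\kappa(x/\eps)/(\eps I)$. As $q>\rho+3$,
\[
\int_0^1|p''|x^{2+\rho}dx=\frac{\eps^\rho}I\int_0^{1/\eps}|\kappa''(y)|y^{2+\rho}dy\lesssim(JT)^{-\rho}.
\]

To find the weights, let $K=2qJ$ and write $G(x/\eps)^{2q}=\sum_{l\le K}\gamma_lx^l$. Multiplying the $l$-th term by $\{x+(1-x)\}^{K-l}$ shows that (\ref{e:p}) holds with
\[
h(j)=\frac1{T\eps I}\sum_{l\le j}\gamma_l\binom{K-l}{j-l}\Big/\binom{T-1}j\quad(j\le K),\qquad h(j)=0\quad(j>K).
\]
The ratio of binomial coefficients is at most $\binom{T-1-l}{j-l}/\binom{T-1}j\le(K/T')^l$. The $\gamma_l$ alternate in sign and $K/(\eps T')=J^2/5$. Therefore $|h(j)|\lesssim J\,G(-J^2/5)^{2q}\le Je^{3qJ}$. \qed

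\subsection*{B. Lower bounds in Theorems \ref{t:main} and \ref{t:two}}

\textit{Step 1: Reduction to ranks.} The use of Ramsey's theorem to make a procedure depend only on order is standard; see \cite{msm}.

\begin{lemma}\label{l:rank}
Let $\widehat\tau\in[0,1]$ be an estimator of depth $k$ and let $\eta>0$. There are a function $\widetilde\tau\in[0,1]$ of the lists alone and a random choice of continuous margins, independent of $U$, such that $\E|\E(\widehat\tau\mid U)-\widetilde\tau|\le3\eta$ for every dependence structure.
\end{lemma}

\begin{proof}
Write the data as $(\pi,x)$, where $\pi$ denotes the lists and $x=(x_{si})$ the ordered values. For an integer array $a=(a_{si})$, strictly decreasing in $i\le k$, let $\phi(\pi,a)=\E\widehat\tau(\pi,a+\xi)$, where the $\xi_{si}$ are independent and uniform on $[0,1/2]$. Color $a$ by the vector $(\lfloor\phi(\pi,a)/\eta\rfloor)_\pi$.

The product Ramsey theorem \cite[Section 5.1]{grs} states the following. For every finite coloring of the $\mathcal S$-tuples of $k$-subsets of $\mathbb N$ and every $M$, there are sets $H_s\subset\mathbb N$ of size $M$ such that all tuples of $k$-subsets of the $H_s$ have one color. Take $M\ge|\mathcal S|T^2/\eta$ with $M\ge k$, and let $\widetilde\tau(\pi)=\phi(\pi,a)$ for one such tuple $a$.

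Enumerate $H_s$ as $H_{s1}>\dots>H_{sM}$. Draw independent uniform variables $\xi_{si}$ on $[0,1/2]$ once, and set
\[
X_t(s)=H_{si}+\xi_{si}-\gamma U_t(s)\quad\text{if }(i-1)/M<U_t(s)\le i/M,\qquad\gamma=\frac\eta{2k|\mathcal S|}.
\]
Given $\xi$, this is a strictly decreasing function of $U_t(s)$, so the margins are continuous and the copula is unchanged. With probability at least $1-\eta$, no two days fall in the same interval at any station. Given such a value of $U$, the law of $x$ is within $\eta$ in total variation of the law of $a'+\xi$, for some $a'$ with the same color as $a$. Hence $|\E(\widehat\tau\mid U)-\widetilde\tau|\le2\eta$ on this event.
\end{proof}

By Jensen's inequality, and because $\eta$ is arbitrary, it is enough to prove all lower bounds for estimators and randomized tests that are functions of the lists.

\medskip
\noindent\textit{Step 2: A family of copulas.} Fix $\delta\in(0,1/2]$. A \emph{profile} is a step function $g:[0,1]\to\{-1,0,1\}$. Put $a=(1+\delta g)/2$. Let $V$ be uniform, let $\sigma=\pm1$ with $P(\sigma=1\mid V)=a(V)$, and set
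\[
U=\int_0^Va\quad\text{if }\sigma=1,\qquad U=1-\int_0^V(1-a)\quad\text{if }\sigma=-1 .
\]
Then $U$ is uniform, and $C(u,v)=\min(u,\int_0^va)$ for $u\le1/4$. Suppose that $g=\pm1$ on $[0,\eps)$. The tail copula is then
\[
R_\pm(u,v)=\min\{u,(1\pm\delta)v/2\},\qquad\tau(R_\pm)=R_\pm(1,1)=(1\pm\delta)/2 .
\]
For $z\le1/4$ we have $|C-R_\pm|\le\delta z\,1\{z>\eps\}$. As $b\ge4$, condition (A1) holds provided that
\begin{equation}\label{e:delta}
\delta\le(b\eps)^\rho .
\end{equation}

The \emph{word} of a pair is the sequence of its $T$ signs, in increasing order of $V$. In increasing order of $U$, the days with $\sigma=1$ come first, in the same order, and are followed by the other days in reverse order. So the word determines the ranks up to a relabeling of days. If $2k\le T$, a day with $\sigma=-1$ among the first $k$ letters is not on the list for $U$. In that case the first $k$ letters already determine the two lists up to relabeling. The labeling is uniform by exchangeability. In all cases, the lists are obtained from the first $m=\min(2k,T)$ letters by a randomization that does not depend on $g$.

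We draw the profiles of the $n$ independent pairs i.i.d.\ from a prior $\Pi_+$ or $\Pi_-$, where $\Pi_\pm$ is carried by profiles equal to $\pm1$ on $[0,\eps)$. The two values of $\bar\tau$ then differ by $\delta$. Let $\mathsf H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$, where $f_\pm$ are the mixture densities of the lists of one pair. If $n\mathsf H^2\le1/4$, the laws of all the lists differ by at most $1/2$ in total variation, and the minimax mean squared error is at least $\delta^2/16$. We may bound $\mathsf H^2$ using the first $m$ letters, the word, or the variables $(V_t,\sigma_t)$.

\medskip
\noindent\textit{Step 3: The first two terms of $r_k$.} For $g\equiv\pm1$ the letters are i.i.d., so $\mathsf H^2\le2m\delta^2$. We can take $\eps=1$ and $\delta=(nk)^{-1/2}/4$. For $g=\pm1_{[0,\eps)}$ we have $\mathsf H^2\le2T\eps\delta^2$. We can take $\delta=\frac14\min[1,\{b/(nT)\}^{\rho/(2\rho+1)}]$ and $\eps=\delta^{1/\rho}/b$.

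\medskip
\noindent\textit{Step 4: Two priors.} For the last term of $r_k$ we need a signed measure that reproduces values at zero.

\begin{lemma}\label{l:omega}
Let $1\le m\le T$ and $\eps=1/(200mT)$. There is a finitely supported signed measure $\omega$ on $[\eps,1]$, with total variation at most $5/4$, such that $\int f\,d\omega=f(0)$ for every $f$ in the span of $1,B_{T,0},\dots,B_{T,m-1}$.
\end{lemma}

\begin{proof}
Newman's inequality \cite{newman} states that $\sup_{[0,1]}|yP'(y)|\le11(\sum_j\mu_j)\sup_{[0,1]}|P|$ for every linear combination $P$ of powers $y^{\mu_j}$ with distinct $\mu_j\ge0$. In the variable $y=1-x$, our $f$ has exponents $0,T-m+1,\dots,T$. Thus $|f'|\le22mT\sup_{[0,1]}|f|$ on $[0,\eps]$, and
\[
\sup_{[0,1]}|f|\le\sup_{[\eps,1]}|f|+0.11\sup_{[0,1]}|f| .
\]
Hence $|f(0)|\le\frac54\sup_{[\eps,1]}|f|$. The Hahn--Banach theorem gives $\omega$, and Carath\'eodory's theorem makes its support finite.
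\end{proof}

Let $\omega=\alpha-\beta$ be the Jordan decomposition of any finitely supported measure on $[\eps,1]$ with total mass one and total variation at most $5/4$. Then $\beta$ has mass $\eta\le1/8$, and $\alpha$ has mass $1+\eta$. For a profile $g$ define
\[
(A_x^\pm g)(v)=\pm1\quad(v<x),\qquad(A_x^\pm g)(v)=g\Big(\frac{v-x}{1-x}\Big)\quad(v\ge x),
\]
with $A_1^\pm g\equiv\pm1$. For a measure $M$ on profiles, let $\alpha^\pm M$ be the image of $\alpha\otimes M$ under $(x,g)\mapsto A_x^\pm g$. Define $\beta^\pm M$ and $\omega^\pm M$ in the same way.

A single round of moment matching would leave some pairs with the wrong tail. We correct this by alternating the two signs indefinitely. Let $g_0\equiv0$, let $W_\pm$ be the point mass at $A_\eps^\pm g_0$, and put
\begin{align*}
M_\pm&=W_\pm+\beta^\pm W_\mp+\beta^\pm\beta^\mp W_\pm+\cdots,\\
\Pi_\pm&=\tfrac{1-\eta}2\,(W_\pm+\alpha^\pm M_\mp).
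\end{align*}
The term of index $i\ge0$ in $M_\pm$ has mass $\eta^i$. Therefore $\Pi_\pm$ is a probability measure, and it is carried by elements $A_x^\pm g$ with $x\ge\eps$. Since $M_\pm=W_\pm+\beta^\pm M_\mp$,
\[
\Pi_\pm=\tfrac{1-\eta}2\,\{M_++M_-+(\omega^\pm M_\mp-M_\mp)\}.
\]
Consequently, for any bounded vector-valued function $Q$,
\begin{equation}\label{e:diff}
\int Q\,d(\Pi_+-\Pi_-)=\frac{1-\eta}2\Big\{\int\mathsf D^+\,dM_--\int\mathsf D^-\,dM_+\Big\},
\end{equation}
where $\mathsf D^\pm(g)=\int Q(A_x^\pm g)\,\omega(dx)-Q(g)$.

Let $f_g$ be the density of the word with respect to the uniform law on $\{-1,1\}^T$. Conditioning on the number of days with $V<x$ gives
\begin{equation}\label{e:bern}
f_{A_x^\pm g}=\sum_{j=0}^TB_{T,j}(x)\,\phi_{j,g}^\pm .
\end{equation}
Here $\phi^\pm_{j,g}$ is the density of $j$ i.i.d.\ letters with mean $\pm\delta$, followed by an independent word of $T-j$ days from the profile $g$. It does not depend on $x$, and $\phi^\pm_{0,g}=f_g$.

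\medskip
\noindent\textit{Step 5: The bound $\{b/(Tk)\}^\rho$.} Take $\omega$ and $\eps$ from Lemma \ref{l:omega} with $m=\min(2k,T)$. Let $Q(g)$ be the law of the first $m$ letters. All terms of (\ref{e:bern}) with $j\ge m$ give the same law to these letters. So each coordinate of $x\mapsto Q(A_x^\pm g)$ lies in the span in Lemma \ref{l:omega}, and $\mathsf D^\pm=0$. By (\ref{e:diff}), $\mathsf H=0$. We can take $\delta=\min\{1/2,(b\eps)^\rho\}$, which gives the lower bound $\min[1,\{b/(Tk)\}^\rho]$, up to a constant, for every $n$.

\medskip
\noindent\textit{Step 6: The bound $\{b/(TL)\}^\rho$.} Let $1\le K\le T$ be an integer and $x_0=K/(20T)$. Apply Lemma \ref{l:omega} with both $m$ and $T$ replaced by $K$, and rescale by $x_0$. This gives a measure $\omega$ on $[\eps,x_0]$, where $\eps=1/(4000KT)$, that reproduces the value at zero of all polynomials of degree at most $K$.

Put $d_j=\int B_{T,j}\,d\omega-1\{j=0\}$, so that $\sum_jd_j=0$. The expansion $B_{T,j}(x)=\sum_{l\ge j}(-1)^{l-j}\binom Tl\binom ljx^l$ gives
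\begin{equation}\label{e:dj}
\sum_j2^j|d_j|\le\frac54\sum_{l>K}\binom Tl(3x_0)^l\le\frac54\sum_{l>K}\Big(\frac{3e}{20}\Big)^l\le2^{1-K}.
\end{equation}
Take $Q(g)=f_g$ and write $\bar f_\pm=\int f_g\,\Pi_\pm(dg)$. By (\ref{e:bern}),
\[
\mathsf D^\pm(g)=\sum_jd_j\phi^\pm_{j,g}=\sum_jd_j(\phi^\pm_{j,g}-1).
\]
The first expression, with (\ref{e:diff}) and (\ref{e:dj}), gives
\begin{equation}\label{e:L1}
\mathsf H^2\le\|\bar f_+-\bar f_-\|_1\le2^{1-K}.
\end{equation}

When $\delta^2K\le1$ we need a bound proportional to $\delta^2$. A profile in the term of index $i$ of $M_\pm$ is nonzero on a set of length at most $(i+1)x_0$. The likelihood ratio of the $(V_t,\sigma_t)$ against $g_0$ is $\prod_t\{1+\delta\sigma_tg(V_t)\}$. By Jensen's inequality,
\[
\|\phi_{j,g}^\pm\|_2^2\le(1+\delta^2)^j\{1+\delta^2(i+1)x_0\}^{T-j}\le e^y,\qquad y=\delta^2\{j+(i+1)K/20\}.
\]
Now $y\le\delta^2K(i+j+1)$ and $y\le j/4+(i+1)/20$. Hence
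\[
\|\phi^\pm_{j,g}-1\|_2\le(ye^y)^{1/2}\lesssim\delta\sqrt K\,2^{i+j}.
\]
Since $\sum_i(2\eta)^i\le4/3$, (\ref{e:diff}) and (\ref{e:dj}) give $\|\bar f_+-\bar f_-\|_2\lesssim\delta\sqrt K\,2^{-K}$. The atom $W_+$ and the term $j=0$ of (\ref{e:bern}) show that $\bar f_+\ge\frac{1-\eta}2(1-\eps)^T\ge1/3$. So $\mathsf H^2\le3\|\bar f_+-\bar f_-\|_2^2$.

Using (\ref{e:L1}) when $\delta^2K>1$, we obtain $\mathsf H^2\lesssim\delta^2K2^{-K}$ in both cases. Take $\delta=\min\{1/2,(b\eps)^\rho\}$, so that $n\delta^2\le\Lambda\le e^L$. Then $n\mathsf H^2\le1/4$ for $K=\lceil cL\rceil$ with a large constant $c$. If this $K$ is at most $T$, we get the lower bound $\min[1,\{b/(TL)\}^\rho]$, up to a constant. Otherwise $L\gtrsim T\ge k$, and the same bound follows from Step 5. Steps 3, 5 and 6 together prove Theorem \ref{t:main}(ii). \qed

\medskip
\noindent\textit{Step 7: Proof of Theorem \ref{t:two}(ii).} Repeat Step 4 with copulas in place of profiles and any copula as $g_0$. Let $A_x^\pm C$ be the following ordinal sum. With probability $x$ it is the law of $x(U,V)$ with $(U,V)\sim C_\pm$. Otherwise it is the law of $(x,x)+(1-x)(U,V)$ with $(U,V)\sim C$. For $z\le x$ it equals $xC_\pm(u/x,v/x)$, which is within $z(b_0z/x)^\rho$ of $R_\pm(u,v)$. For $z>x$ that bound is automatic. So $\Pi_\pm$ is carried by copulas allowed under $H_\pm$ whenever $b\ge b_0/\eps$.

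Let $Q(C)$ be the law of the ranks of $T$ days. Given the number $j$ of days in the lower block, the law of the ranks under $A_x^\pm C$ does not depend on $x$, and it equals $Q(C)$ for $j=0$. Thus an expansion of the form (\ref{e:bern}) holds. Put $K=\lceil2\log_2(2n)\rceil$. If $K\le T$, use the measure of Step 6. By (\ref{e:L1}), the laws of the ranks of $n$ pairs differ by at most $n2^{-K}\le1/(4n)$ in total variation. If $K>T$, use Lemma \ref{l:omega} with $m=T$, and the two laws are equal. In both cases $1/\eps\le c_2t_*$. \qed

\subsection*{C. Proof of Theorem \ref{t:stat}}

Dud\'ik and Schulman \cite{ds} proved the following. For every $K\ge2$ there are two distinct binary words of the same length, at most $\exp(c\log^2K)$ for an absolute constant $c$, in which every word of length at most $K$ occurs equally often as a subsequence. Deleting a common first letter preserves this property, by induction on the length of the subsequence. So there are such words $w^+$ and $w^-$ over the alphabet $\{+,-\}$, of length $N\le\exp(c\log^2K)$, with $w^\pm$ beginning with $\pm$. We take $K=\lceil2\log D\rceil$ and $\eps=1/u$.

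\medskip
\noindent\textit{Construction.} For $w\in\{w^+,w^-\}$, let $Y_1,\dots,Y_{N+1}$ be independent fields. For $l\le N$ the field $Y_l$ is a copy of $1/Z_{w_l}$, and $Y_{N+1}$ is a copy of $1/Z_+$. Let $l(s)$ be the first $l\le N$ with $Y_l(s)\le\eps$, and let $l(s)=N+1$ if there is none. Define
\[
Y(s)=\{l(s)-1\}\eps+Y_{l(s)}(s),\qquad X(s)=1/Y(s).
\]
The field $X$ is stationary. By lack of memory, $Y(s)$ is standard exponential. Also $Y\wedge\eps=Y_1\wedge\eps$, which proves (i).

The bivariate copulas agree with those of $Z_\pm$ for $z\le1-e^{-\eps}$, and $1-e^{-\eps}\ge1/(2u)$. So (A1) follows from Example \ref{ex}. For (\ref{e:cov}), give a storm $\psi$ of the field $Y_l$ the level $(l-1)\eps+\psi(s)$, and ignore it at $s$ if $l\le N$ and $\psi(s)>\eps$. Then $Y(s)$ is the lowest level at $s$. The expected number of storms with level at most $y$ at both $s$ and $s'$ is at most $y\chi(s,s')$, so the argument of Example \ref{ex} applies for $x\le1/2$. For $x>1/2$, combine that coupling for the first $N$ fields with the $\beta$-mixing bound for $Y_{N+1}$. Here we use $N\eps\le1$, which follows from (\ref{e:sub}) below. This proves (ii).

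\medskip
\noindent\textit{Clusters of storms.} Consider the storms of the layers $l\le N$ on all $T$ days. Say that a storm \emph{hits} $s\in\mathcal S$ if $\psi(s)\le\eps$, and discard storms that hit no station. Record for each storm its day, its type $w_l$ and its values on $\mathcal S$, but not its layer $l$. The words $w^+$ and $w^-$ have the same number of each letter, so the recorded storms form a Poisson process with the same finite intensity under both. The expected number that hit a given station is $\mu=TN\eps$. Join two storms if they hit a common station, on the same day or not, and call the connected components \emph{clusters}.

Choose $r$ of order $(\log D)^{1/a_3}$ such that $\chi(s,s')\le D^{-3}$ when $|s-s'|>r$. The largest number $F$ of stations in a ball of radius $r$ is bounded by a power of $\log D$. We can therefore choose $c_3$ such that, for large $D$,
\begin{equation}\label{e:sub}
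\mu F=NF\exp\{-c_3(\log\log D)^2\}\le e^{-2}.
\end{equation}
The probability that some storm hits two stations more than $r$ apart is at most $\mu D^2D^{-3}\le1/D$. Every other storm hits at most $F$ stations. Exploring these storms from a given station, we see that its cluster is dominated by the descendants of one individual in a branching process with Poisson$(\mu F)$ offspring. It has more than $K$ storms with probability at most
\[
P\big[\text{Poisson}\{(K+1)\mu F\}\ge K+1\big]\le(e\mu F)^{K+1}\le D^{-2}.
\]
Thus, with probability at least $1-2/D$, all clusters have at most $K$ storms.

\medskip
\noindent\textit{Comparison of the ranks.} Condition on the recorded storms, and suppose that all clusters have size at most $K$. The layers of the storms are independent, and each is uniform over the positions of its type in $w$. Within a cluster they induce an ordered partition of the storms into groups with equal layer. A partition in which some group has mixed types has probability zero. Any other partition defines a word of types of length at most $K$. Its probability is the number of occurrences of this word as a subsequence of $w$, divided by the product over the storms of the number of positions of their type. This is the same for $w^+$ and $w^-$. The partitions of different clusters are conditionally independent, so their joint law is the same too.

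All storms that hit a station belong to one cluster. Their levels at that station are ordered first by layer and then by $\psi(s)$. Days on which the station is not hit come afterwards and are ordered by $Y_{N+1}(s)$. Hence the ranks at all stations are one fixed function of the recorded storms, the ordered partitions and the $T$ copies of $Y_{N+1}$. These copies are independent of the rest and have the same law under both words. This proves (iii), and the statement on tests follows from Lemma \ref{l:rank}. \qed

\end{document}
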